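# An Exponential Failure of Inclusion–Exclusion Cluster Counting on Random Regular k-SAT with Large k

Claude

*Autonomous unpublished manuscript*

This work determines the asymptotic value of the inclusion–exclusion cluster estimate $Z_{(-1)}$ on a standard family of random formulas, and shows that it can be almost as wrong as its definition allows. A *cluster* is a connected component of the graph that joins two solutions when they differ in one variable. Kroc, Sabharwal, and Selman (2008; 2010) introduced $Z_{(-1)}$ to count clusters. They proved it exact for 2-SAT, found it very accurate in experiments on random 3-SAT, and observed that belief propagation applied to it yields survey propagation (SP) (Mézard, Parisi, and Zecchina 2002). Our question is, *does this accuracy extend to random k-SAT in general?*

We show that it does not. We consider random regular $k$-SAT with $k$ fixed and large, at clause densities from $(3/2+\varepsilon)^k$ to $(1-\varepsilon)2^k\ln k/k$. Throughout this range, $|Z_{(-1)}|$ is exponentially larger than even the number of solutions. Near the lower end it exceeds the number of clusters by almost $3^n$, the largest factor possible. We also identify what $Z_{(-1)}$ computes there: it is given by the SP formula, evaluated at a conjugate pair of *non-real* fixed points.

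Hand-built failures are easy to find. The formula $(x\vee y\vee z)\wedge(\neg x\vee\neg y\vee\neg z)$ has one cluster and $Z_{(-1)}=0$. In general, $Z_{(-1)}$ is the Euler characteristic of the complex of subcubes of solutions, and Schnider and Weber (2024) showed that 3-SAT realizes every finite homotopy type in this way. Such constructions say nothing about typical instances, and we know of no earlier determination of $Z_{(-1)}$ at the densities studied here. The upper end of our range is, to leading order, the density at which uniformly random formulas cluster (Achlioptas and Coja-Oghlan 2008; Wang et al. 2026).

The closest earlier work is that of Coja-Oghlan and Wormald (2018). They found the limit law of the number of solutions in the same model by small subgraph conditioning (Robinson and Wormald 1992; Janson 1995). We borrow their classification of short cycles by signs and the product form of the limit. Second moments have also been used to locate complex zeros of partition functions (Bencs, Liu, and Regts 2025), and small subgraph conditioning has been carried to complex neighborhoods of positive parameters (Chen, Wang, and Zhang 2026; Adler and Haber 2026). Our weight is $-1$, and all but an exponentially small fraction of the sum cancels.

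A **random regular formula** (Boufkhad et al. 2005) has $n$ variables, each occurring $d$ times positively and $d$ times negatively. It has $m=\alpha n$ clauses, where $\alpha=2d/k$, and each clause contains $k$ distinct variables. The formula is uniform subject to these conditions. We fix $k$ and $d$, and let $n\to\infty$ with $m$ an integer. "W.h.p." means with probability tending to 1.

Call $\vec y\in\{0,1,*\}^n$ *valid* if it makes some literal of every clause true, where a starred variable makes neither of its literals true. Let $N_j$ be the number of valid $\vec y$ with $j$ stars. The number of solutions is $Z=N_0$, and
$$Z_{(-1)}=\sum_{j=0}^n(-1)^jN_j. \tag{1}$$

Suppose that every variable sends the same SP message $q$, the weight of its being forced to falsify the receiving clause. For $q\ne1$, the SP fixed point equation becomes
$$q+q^2+\dots+q^{k-1}+\Pi=1,\qquad\text{where }\Pi=(1-q^{k-1})^d. \tag{2}$$
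The corresponding SP estimate of the number of clusters is
$$Z_{\rm SP}(q)=(2\Pi-\Pi^2)^n\,(1-q^k)^{-(k-1)m}. \tag{3}$$
The trivial solution $q=0$ gives $Z_{\rm SP}=1$.

Fix $0<\varepsilon<1/4$. Below, $k$ is sufficiently large in terms of $\varepsilon$, and $c>0$ denotes constants depending only on $\varepsilon$. Our range of densities is
$$(3/2+\varepsilon)^k\le\alpha\le(1-\varepsilon)\,2^k\ln k/k. \tag{4}$$

**Theorem 1.** *Under (4), Eq. (2) has no solution in $(0,1]$. It has a non-real solution $q_*$, and there are a constant $\kappa\neq0$ and a complex random variable $W$, such that the following holds. Along every sequence of $n$ on which $Z_{\rm SP}(q_*)/|Z_{\rm SP}(q_*)|$ tends to a limit $\omega$,*
$$Z_{(-1)}\big/|Z_{\rm SP}(q_*)|\ \longrightarrow\ \mathrm{Re}(\kappa\omega W)\quad\text{in distribution.}$$
*The limit is almost surely nonzero, and $\mathbb E|W-1|^2\le e^{-ck}$. In particular, $\ln|Z_{(-1)}|-\ln|Z_{\rm SP}(q_*)|$ is bounded in probability as $n\to\infty$.*

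Let $h(\beta)=-\beta\ln\beta-(1-\beta)\ln\frac{1-\beta}2$. On $[0,1/3]$ this function increases from $\ln2$ to $\ln3$.

**Theorem 2.** *For random regular $k$-SAT with $k$ large:*

*(a) Under (4), w.h.p. $|Z_{(-1)}|\ge k^{cn/k}Z>0$.*

*(b) Fix $\beta_1\in(0,1/3)$ and let $\alpha^{1/k}\to2/(1+\beta_1)$ as $k\to\infty$. Then w.h.p. $|Z_{(-1)}|=e^{(h(\beta_1)+o_k(1))n}$, while there are at most $e^{o_k(1)n}$ clusters.*

*(c) Under (4), if $\alpha$ is an integer, then each of the events $Z_{(-1)}<0$ and $Z_{(-1)}>0$ has probability at least $1-e^{-ck}$ for infinitely many $n$.*

By (b), for every $\eta>0$ there are $k$ and $d$ for which $|Z_{(-1)}|$ is w.h.p. at least $(3-\eta)^n$ times the number of clusters. The base 3 cannot be increased, since $|Z_{(-1)}|\le3^n$ always. The upper end of (4) is also best possible for (a):

**Proposition 3.** *If $k$ is large and $(1+\varepsilon)2^k\ln k/k\le\alpha\le2^{k-1}$, then w.h.p. $|Z_{(-1)}|\le\exp(n/k^{1+\varepsilon})\,Z$.*

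These results do not cover $k=3$ or formulas with independent clauses, so they do not contradict the published experiments.

## Main Intuition Behind the Proof

Without clauses, the $3^n$ terms of $Z_{(-1)}$ cancel down to $(2-1)^n=1$. Long clauses obstruct this cancellation. If a fraction $\beta$ of the variables is starred, a clause has no true literal with probability about $((1+\beta)/2)^k$. This function is so steep that $N_j$ has a narrow peak in $j$, with variance about $\tau n$ for some $\tau=O(1/k)$. Alternating the signs of a Gaussian sequence of variance $\tau n$ reduces its sum only by a factor $e^{-\pi^2\tau n/2}$. We therefore expect $|Z_{(-1)}|$ to be within $e^{O(n/k)}$ of the total number of subcubes of solutions.

The remaining cancellation is still exponential, so ordinary asymptotics for the moments of $N_j$ are too coarse. We instead interpolate these moments by holomorphic functions of $j/n$, with errors smaller than the cancelled sum. The residue theorem moves the sum to two conjugate saddle points, whose equation is (2). Finally, we show that short cycles account for all of the variance. The summation formulas and saddle point estimates are classical tools (see Flajolet and Sedgewick 2009).

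## Locating the Saddle Point

We work in the configuration model, which matches the $M=2dn=km$ literal copies to the clause positions uniformly at random. We use (1) as the definition of $Z_{(-1)}$ there. At the end we condition on no clause repeating a variable.

Constants in $O(\cdot)$ depend only on $\varepsilon$. The term $o_k(1)$ tends to zero as $k\to\infty$, uniformly under (4). The terms $o(1)$ and $\mathrm{poly}(n)$ refer to $n\to\infty$ with $k,d$ fixed.

For a star fraction $\beta$, let $t=(1-\beta)/2$ be the fraction of true literals, and let $p=1-t$. For $\beta\in[0,0.34]$, define $q\in(0,1)$ by
$$t(1+q+\dots+q^{k-1})=1,\qquad\text{equivalently}\qquad q=p+tq^k. \tag{5}$$
Then $q<0.68$. Put
$$g(\beta)=-2dp\ln(1-q^{k-1})+\alpha(k-1)\ln(1-q^k),\qquad\phi=h-g.$$
By (5), the partial derivative in $q$ of the expression for $g$ vanishes. Hence
$$h'(\beta)=\ln(t/\beta),\qquad g'(\beta)=-d\ln(1-q^{k-1}). \tag{6}$$
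Since $q=p+O(0.68^k)$, we also have, at any density,
$$g(\beta)=\alpha p^k(1+O(0.7^k)),\qquad g'(\beta)=dp^{k-1}(1+O(0.7^k)). \tag{7}$$

As $q$ increases with $\beta$, the function $\phi$ is strictly concave. Let $\beta_0$ be its maximizer, and write $\phi_0,t_0,p_0,q_0$ for values at $\beta_0$. By (4), (7) and $(1-\varepsilon)e^\varepsilon<1$,
$$\phi'\ge c\ln k\quad\text{on }(0,\varepsilon/k]. \tag{8}$$
At $p=1/(3/2+\varepsilon)$ we have $g'\ge k/2>h'$. Thus $\varepsilon/k<\beta_0<1/3-c$. Define
$$L=h'(\beta_0)=g'(\beta_0),\qquad\tau=\frac{1+\beta_0}{kL}.$$
Then $c\le L\le2\ln k$ and $1/(2k\ln k)\le\tau=O(1/k)$. Moreover $\tau/\beta_0=o_k(1)$, because either $\beta_0\ge k^{-1/2}$ or $L\ge\frac13\ln k$.

The shape of $\phi$ near $\beta_0$ will be described by
$$\psi(z)=Lz-L^2(e^{z/L}-1).$$
The point $z_L=L\ln(1+i\pi/L)$ satisfies $\psi'(z_L)=-i\pi$, $|z_L|\le\pi$ and $\mathrm{Im}\,z_L\ge c$. For $z=z_1+iz_2$ with $0\le z_2\le\mathrm{Im}\,z_L$, we have $\cos(z_2/L)\ge c$ and
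$$\mathrm{Re}\,\psi=-\cos\tfrac{z_2}L\cdot L^2\left(e^{z_1/L}-1-\tfrac{z_1}L\right)+\left(1-\cos\tfrac{z_2}L\right)(L^2+Lz_1).$$
The first term is at most $-cz_1^2$ for $z_1\ge0$, and at most $-c|z_1|$ for $z_1\le-1$. The second is at most $\pi^2/2+\pi\max(z_1,0)$. We can therefore fix $R=R(\varepsilon)\ge10$ such that $\mathrm{Re}\,\psi\le-31$ on the two segments $z_1=\pm R$. Let
$$D=\{\beta\in\mathbb C:|\beta-\beta_0|\le4R\tau\},\qquad J=\{j:|j/n-\beta_0|\le R\tau\}.$$
For $\beta\in D$ we have $\mathrm{Re}\,\beta>0$, and $q\mapsto p+tq^k$ is a contraction of the disc $|q|\le0.68$. So $q$ and $\phi$ extend holomorphically to $D$, and (5)–(7) remain valid there.

**Lemma 1.** *We have $\phi(\beta_0\pm R\tau)\le\phi_0-30\tau$. There is a point $\beta_*\in D$ with $\mathrm{Im}\,\beta_*>0$ and $\phi'(\beta_*)=-i\pi$, for which $\Sigma=\phi(\beta_*)+i\pi\beta_*$ satisfies*
$$\Sigma=\phi_0+i\pi\beta_0+O(\tau),\qquad\mathrm{Re}\,\Sigma\ge\phi_0-10\tau.$$
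*There are complex measures $\nu_n$ on $D$, with total variation bounded in $n$, such that*
$$\sum_{j\in J}(-1)^jn^{-1/2}e^{n\phi(j/n)}G(j/n)=e^{n\,\mathrm{Re}\,\Sigma}\int G\,d\nu_n$$
*for every $G$ holomorphic on $D$. If $e^{in\,\mathrm{Im}\,\Sigma}\to\omega$, then $\nu_n$ converges weakly to the measure with mass $\gamma\omega$ at $\beta_*$ and mass $\overline{\gamma\omega}$ at $\overline{\beta_*}$, where $\gamma\ne0$ is a constant.*

*Proof.* Write $\beta=\beta_0+\tau z$, so that $p/p_0=1+z/(kL)$. On $D$ we have $g'=Le^{z/L}+o_k(1)$ by (7), and $h'=L+O(\tau/\beta_0)$. Therefore
$$(\phi(\beta_0+\tau z)-\phi_0)/\tau=\psi(z)+o_k(1).$$
By Cauchy's estimates, the same holds for the first two $z$-derivatives on $|z|\le3R$. The first assertion follows.

We have $\psi'(z)+i\pi=-(L+i\pi)(e^{(z-z_L)/L}-1)$, which has modulus at least $|z-z_L|/2$ when $|z-z_L|\le c$. Rouché's theorem gives $\beta_*=\beta_0+\tau(z_L+o_k(1))$.

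Let $\Gamma$ be the three-sided rectangular path from $(\min J-\frac12)/n$ to $(\max J+\frac12)/n$ whose top side passes through $\beta_*$. By the residue theorem, for holomorphic $f$,
$$\sum_{j\in J}(-1)^jf(j/n)=n\int_\Gamma\frac{f(\beta)e^{i\pi n\beta}}{1-e^{2\pi in\beta}}\,d\beta+n\int_{\overline\Gamma}\frac{f(\beta)e^{-i\pi n\beta}}{1-e^{-2\pi in\beta}}\,d\beta.$$
Taking $f=n^{-1/2}e^{n\phi}G$ defines $\nu_n$. By symmetry it suffices to examine $\Gamma$.

On the top side, the denominator tends to 1 and
$$\tau\,\mathrm{Re}\,\phi''=-e^{z_1/L}\cos(z_2/L)+o_k(1)<0.$$
So $\mathrm{Re}(\phi+i\pi\beta)$ is strictly concave along this side, with its maximum at $\beta_*$. Its value at $z_1=0$ is at least $\phi_0-(\pi^2+o_k(1))\tau$, which gives the lower bound on $\mathrm{Re}\,\Sigma$.

On the vertical sides, the denominator is at least 1 and $\mathrm{Re}(\phi+i\pi\beta)\le\phi_0-30\tau$. Their contribution is negligible. Laplace's method on the top side now gives the remaining claims, with $\gamma=(-2\pi/\phi''(\beta_*))^{1/2}$. ∎

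Put $q_*=q(\beta_*)$, which is non-real by (5). Exponentiating $\phi'(\beta_*)=-i\pi$ gives $\Pi=-\beta_*/t=2-1/t$. Together with (5), this is Eq. (2). Also, by (6),
$$\Sigma=\phi(\beta_*)-\beta_*\phi'(\beta_*)=-\ln t+d\ln(1-q_*^{k-1})-\alpha(k-1)\ln(1-q_*^k).$$
Since $1/t=2-\Pi$, we obtain
$$e^{n\Sigma}=Z_{\rm SP}(q_*). \tag{9}$$

## Computing the Moments

We use the following generating polynomials for a variable, a position, and a clause, under one or two strings $\vec y$:
$$\begin{aligned}V&=2+u,&V_2&=2+2u+2u'+uu'+2\xi,\\U&=1+u,&U_2&=1+u+u'+uu'\xi,\\B&=U^k-1,&B_2&=U_2^k-(1+u)^k-(1+u')^k+1.\end{aligned}$$
A prime on a parameter refers to the second string. In $V$ and $V_2$, the symbols $u,u'$ mark stars, and $\xi$ marks agreement on a value in $\{0,1\}$. In the others, $u,u'$ mark true positions, and $\xi$ marks positions true under both strings. At $\xi=1$, each polynomial on the right factors into two copies of the one on its left.

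The true copies occupy uniformly random positions, so with $\beta=j/n$,
$$\mathbb EN_j=[u^j]V^n\cdot\frac{[u^{Mt}]B^m}{[u^{Mt}]U^M}. \tag{10}$$
Likewise $\mathbb EN_jN_{j'}=\sum_lT(j,j',l)$, where $s=l/(2n)$ and
$$T(j,j',l)=[u^ju'^{j'}\xi^l]V_2^n\cdot\frac{[u^{Mt}u'^{Mt'}\xi^{Ms}]B_2^m}{[u^{Mt}u'^{Mt'}\xi^{Ms}]U_2^M}. \tag{11}$$
Let $w=s-tt'$. The fraction of copies true under neither string is $\rho=pp'+w$. Call $(j,j',l)$ *central* if $j,j'\in J$ and $|s-t_0^2|\le R\sqrt\tau$.

**Lemma 2.** *For large $n$, the non-central terms $T(j,j',l)$ sum to at most $e^{n(2\phi_0-28\tau)}$.*

*Proof.* Draw two strings independently, with independent coordinates of laws $(t,t,\beta)$ and $(t',t',\beta')$ on $\{0,1,*\}$. Each pair with $j$ and $j'$ stars has probability $e^{-n(h(\beta)+h(\beta'))}$. The number of agreements is $\mathrm{Bin}(n,2tt')$. By Hoeffding's inequality, the first factor in (11) is at most $e^{n(h(\beta)+h(\beta')-8w^2)}$.

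For the second factor, fill the positions independently with the four truth patterns in the required proportions. The exact proportions occur with probability at least $1/\mathrm{poly}(n)$, and conditioning on them recovers the configuration model. Hence $T\le\mathrm{poly}(n)e^{n\Xi}$, where
$$\Xi=h(\beta)+h(\beta')-8w^2-\alpha(p^k+p'^k-\rho^k).$$
Here $\rho\le\min(p,p')$. By (7), $c/k\le\alpha p_0^k=o_k(1)$, so $\phi_0=h(\beta_0)-o_k(1)>1/2$.

If $\alpha\max(p,p')^k\ge3$, then $\Xi\le2\ln3-3<0$, and the term is negligible. Otherwise $\beta,\beta'\le\beta_0+o_k(1)<1/3$, so $\Xi\le2\phi_0-8w^2+o_k(1)$. This disposes of the terms with $|w|\ge0.01$.

For the remaining terms, $\rho\le0.7p$, and (7) gives
$$\Xi\le\phi(\beta)+\phi(\beta')-8w^2+O(0.7^k).$$
If $j\notin J$, then $\phi(\beta)\le\phi_0-30\tau$ by Lemma 1 and concavity, and similarly for $j'$. If $j,j'\in J$ and the term is non-central, then $|w|\ge R\sqrt\tau-O(\tau)\ge2\sqrt\tau$. In each case $\Xi\le2\phi_0-29\tau$. ∎

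We next interpolate the six coefficients in (10) and (11). For $Q\in\{V,V_2,U,U_2\}$ let $\Lambda_Q(\lambda)=\ln Q(e^\lambda)$, and for $Q\in\{B,B_2\}$ let $\Lambda_Q(\lambda)=k^{-1}\ln Q(e^\lambda)$. The power of $Q$ that occurs is then $e^{N\Lambda_Q}$, with $N=n$ for $V,V_2$ and $N=M$ otherwise.

The exponent vector to be extracted is $Nx$, where $x$ is one of $\beta$, $t$, $(\beta,\beta',2s)$ and $(t,t',s)$. We let it range over the complex domain
$$\beta,\beta'\in D,\qquad|s-t_0^2|\le4R\sqrt\tau.$$
At the center $x_0$ of this domain, $\nabla\Lambda_Q=x_0$ has a real solution $\lambda_0$. It is given by $\xi=1$ and $u=u'=\beta_0/t_0$, $t_0/p_0$ or $1/q_0-1$, for the types $V$, $U$ and $B$ respectively. Let $S=\Lambda_Q''(\lambda_0)$ be the Hessian there.

**Lemma 3.** *On this domain, $\nabla\Lambda_Q(\lambda)=x$ has a holomorphic solution $\lambda(x)=\lambda_0+o_k(1)$, real at real points, with $S^{-1/2}\Lambda_Q''(\lambda(x))S^{-1/2}=\mathrm{Id}+o_k(1)$. Put $\Lambda_Q^*(x)=\Lambda_Q(\lambda(x))-x\cdot\lambda(x)$.*

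*Let $A$ be a fixed polynomial divided by a fixed power of $Q$. There is a holomorphic function $I$ satisfying, uniformly,*
$$I(x)=\frac{A(e^{\lambda(x)})+o(1)}{\sqrt{\det\big(2\pi N\Lambda_Q''(\lambda(x))\big)}}\;e^{N\Lambda_Q^*(x)},$$
*such that whenever $Nx$ is integral, $I(x)$ differs from the coefficient with exponent $Nx$ in $Ae^{N\Lambda_Q}$ by at most $\mathrm{poly}(n)\,e^{N\Lambda_Q^*(x)-c\beta_0n}$.*

*Proof.* We first show that for complex $\lambda$ with $|\lambda-\lambda_0|\le c$,
$$S^{-1/2}\Lambda_Q''(\lambda)S^{-1/2}=\mathrm{Id}+O(|\lambda-\lambda_0|). \tag{12}$$
For the types $V$ and $U$, let $\pi_e(\lambda)$ be the share in $Q(e^\lambda)$ of the monomial with exponent vector $e$. Then
$$\Lambda_Q''=\tfrac12\sum_{e,f}\pi_e\pi_f(e-f)(e-f)^{\mathsf T},\qquad\pi_e(\lambda)=\pi_e(\lambda_0)(1+O(|\lambda-\lambda_0|)).$$
This proves (12). It also gives $S\ge c\beta_0$ for $V$, $S\succeq c\,\mathrm{diag}(\beta_0,\beta_0,1)$ for $V_2$, and $S\succeq c\,\mathrm{Id}$ for $U,U_2$.

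The differences $\Lambda_B-\Lambda_U$ and $\Lambda_{B_2}-\Lambda_{U_2}$ are $O(e^{-ck})$ on a complex ball of radius $c$. By Cauchy's estimates, the type $B$ therefore has $S\succeq c\,\mathrm{Id}$ and bounded third derivatives, which again gives (12).

In every case $|S^{-1/2}(x-x_0)|=O(\sqrt\tau)$. By (12), the map $\lambda\mapsto\lambda-S^{-1}(\nabla\Lambda_Q(\lambda)-x)$ is a contraction of a ball $|S^{1/2}(\lambda-\lambda_0)|\le O(\sqrt\tau)$. On this ball $|\lambda-\lambda_0|=O(\sqrt{\tau/\beta_0})=o_k(1)$. Its fixed point is the required $\lambda(x)$.

Fix a small constant $\eta$ such that the error in (12) has norm at most $1/2$ for $|\lambda-\lambda_0|\le2\eta$. With $\lambda=\lambda(x)$ and $\theta$ real, define
$$I(x)=(2\pi)^{-\dim x}\int_{|\theta|\le\eta}A(e^{\lambda+i\theta})\,e^{N(\Lambda_Q(\lambda+i\theta)-x\cdot(\lambda+i\theta))}\,d\theta.$$
This is holomorphic in $x$. By Taylor's formula, the exponent has real part at most $N(\mathrm{Re}\,\Lambda_Q^*(x)-\theta^{\mathsf T}S\theta/4)$. Laplace's method gives the stated asymptotics.

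When $Nx$ is integral, the coefficient is the same integral over the whole torus. For the types $V$ and $U$, the constant monomial has share at least $c$, and there are monomials of share at least $c\beta_0$ whose exponents form a lattice basis. So $|\theta|>\eta$ reduces $|Q|$ by a factor $1-c\beta_0$, and by a factor $1-c$ for the type $U$. For the type $B$, each of the at most four terms in its definition is then at most $(1-c)^k$ times the value of the leading term at $\theta=0$. This bounds the omitted part of the integral. ∎

Substituting the solutions $u=\beta/t$, $t/p$ and $1/q-1$ gives $\Lambda_V^*=h$ and $2d(\Lambda_U^*-\Lambda_B^*)=g$. Thus Lemma 3 interpolates (10) by
$$F(\beta)=n^{-1/2}(A_0(\beta)+o(1))\,e^{n\phi(\beta)},$$
where $A_0$ is holomorphic and nonzero on $D$, and positive at real points. Define
$$a=-t/p,\qquad b=-tq^k/p,\qquad K(\beta,\beta')=(k-1)\,bb'\,(d-1+daa').$$
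On $D$ we have $|a|<1$ and $b=O(L/d)$, so $K=O(kL^2/d)=O(e^{-ck})$.

For real $\beta$, the numbers $a$ and $b$ are correlations between truth indicators of mean $t$. The two literals of a variable with law $(t,t,\beta)$ are never both true, so they have correlation $a$. Two positions of a clause weighted by $B$ at $u=1/q-1$ are both true with probability $t(1-q)$, so they have correlation $b$.

A cycle of the factor graph has *type* $(\ell,r)$ if it passes through $\ell\ge1$ variables and uses copies of opposite literals at exactly $r$ of them. We regard a cycle as a set of matched copy–position pairs.

**Lemma 4.** *The following hold for large $n$, with uniform $o(1)$ terms.*

*(i) Let $H$ be a union of a fixed number of vertex-disjoint cycles of fixed types. For $j\in J$, the conditional expectation $\mathbb E[N_j\mid H\text{ present}]$ is within $e^{n(\phi_0-25\tau)}$ of the value at $j/n$ of a holomorphic function on $D$ of the form*
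$$F(\beta)\Big(\prod_{\text{cycles of }H}(1+b^\ell a^r)+o(1)\Big).$$

*(ii) For $j,j'\in J$, the moment $\mathbb EN_jN_{j'}$ is within $e^{n(2\phi_0-25\tau)}$ of the value at $(j/n,j'/n)$ of a holomorphic function on $D\times D$ of the form*
$$F(\beta)F(\beta')\big((1-K(\beta,\beta'))^{-1/2}+o(1)\big).$$

*Proof of (i).* Let $H$ have $v$ variables and $v$ clauses. Fix the values of its variables. Suppose that $j_H$ of them are stars, and that $e$ of the $2v$ copies used by $H$ are true. The contribution to the conditional expectation is
$$[u^j]\,u^{j_H}V^{n-v}\cdot\frac{[u^{Mt}]\,B^{m-v}\prod_CB_C}{[u^{Mt}]\,u^eU^{M-2v}}.$$
Here $C$ ranges over the clauses of $H$, and $B_C$ is the part of $B$ consistent with the two prescribed truth indicators $\chi_1,\chi_2$ of $C$.

Apply Lemma 3 to the three coefficients. The errors are small enough because $\tau/\beta_0=o_k(1)$. After division by $F(\beta)$, the interpolant converges to a holomorphic limit, which it suffices to identify for real $\beta$.

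The variables contribute $\beta^{j_H}t^{v-j_H}$. Each clause contributes the joint probability of $\chi_1,\chi_2$ divided by the product of their marginals, which is
$$1+b\,\frac{(\chi_1-t)(\chi_2-t)}{tp}.$$
Expand the product of these factors around a cycle, and sum over the values of its variables. A nonempty proper subset of its clauses leaves some variable with exactly one centered factor, so it contributes zero. The empty set contributes 1, and the full set contributes $b^\ell a^r$. ∎

*Proof of (ii).* Discard the non-central terms by Lemma 2, and replace the central terms by their interpolants from Lemma 3. The resulting finite sum over $l$ is holomorphic in $(\beta,\beta')$. Its summand has exponential part $e^{n\Psi}$, where
$$\Psi=\Lambda_{V_2}^*-2d(\Lambda_{U_2}^*-\Lambda_{B_2}^*).$$
At $s=tt'$, all three solutions $\lambda(x)$ have $\xi=1$. This holds at real points by the factorization of the polynomials, and elsewhere by analytic continuation. Hence $\Psi=\phi(\beta)+\phi(\beta')$ and $\partial_s\Psi=0$ there.

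*Curvature in $s$.* At the solution $\lambda(x)$ for $U_2$,
$$\Lambda_{B_2}-\Lambda_{U_2}=k^{-1}\ln(1-p^k-p'^k+\rho^k),$$
and the gradient of this difference is $O(L/d)$. By (12), the solutions for $B_2$ and $U_2$ differ by $O(L/d)$. Stationarity and $|\rho|\le0.7p_0$ then give
$$\begin{aligned}2d(\Lambda_{U_2}^*-\Lambda_{B_2}^*)&=-\alpha\ln(1-p^k-p'^k+\rho^k)+O(L^2/d)\\&=\alpha(p^k+p'^k)+O(e^{-ck}).\end{aligned}$$
The main term does not involve $s$. By Cauchy's estimate, the second $s$-derivative is $O(e^{-ck}/\tau)=o_k(1)$ for $|s-t_0^2|\le3R\sqrt\tau$.

On the other hand, $\partial_s^2\Lambda_{V_2}^*=-4((\Lambda_{V_2}'')^{-1})_{33}$. By Lemma 3 this is $-2\zeta(1+o_k(1))$, where $\zeta=2(S^{-1})_{33}$ satisfies $c\le\zeta=O(1)$. Therefore
$$\Psi=\phi(\beta)+\phi(\beta')-\zeta(1+o_k(1))\,w^2. \tag{13}$$
In particular $\Psi\le2\phi_0$ at real points, so the interpolation errors are small enough.

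*Summation over $l$.* For half-integers $l_1<l_2$ and holomorphic $f$, the residue theorem gives
$$\sum_{l_1<l<l_2}f(l)=\int_{l_1}^{l_2}f(z)\,dz+\int_{+}\frac{f(z)\,dz}{e^{-2\pi iz}-1}+\int_{-}\frac{f(z)\,dz}{e^{2\pi iz}-1}.$$
The last two paths run from $l_1$ to $l_2$ above and below the real axis. Let $l_1,l_2$ bound the central range, and take rectangular paths of height $R\sqrt\tau/2$ in the variable $s=z/(2n)$.

On their vertical sides, the kernels have modulus at most 1, and the last term of (13) has real part at most $-c\tau$. On their horizontal sides, the kernels are $O(e^{-2\pi nR\sqrt\tau})$, while that term is $O(\tau)$. So both integrals are exponentially smaller than $|F(\beta)F(\beta')|$.

Deform the first integral to two segments meeting at $s=tt'$. Since $tt'-t_0^2=O(\tau)$, their slopes are $o_k(1)$. By (13), Laplace's method applies at $s=tt'$. The sum divided by $F(\beta)F(\beta')$ thus converges uniformly to a holomorphic limit.

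*The limit.* We may take $\beta,\beta'$ real. At $\xi=1$ the two strings are independent. Let $\sigma_Q=1/((\Lambda_{Q_2}'')^{-1})_{33}$. Then $\det\Lambda_{Q_2}''$ is $\sigma_Q$ times the product of the two one-string Hessians.

The number $\sigma_Q$ is the variance left in the third statistic after linear regression on the first two, divided by $k$ when $Q=B$. The residual is $\sum(\chi-t)(\chi'-t')$, summed over one position for $U$, over $k$ positions for $B$, and over two literals for $V$. Hence
$$\sigma_U=tpt'p',\qquad\sigma_B=\sigma_U(1+(k-1)bb'),\qquad\sigma_V=2\sigma_U(1+aa').$$
At $s=tt'$, the summand divided by $F(\beta)F(\beta')$ is asymptotic to $(\sigma_U/(2\pi n\sigma_V\sigma_B))^{1/2}$, and
$$-\partial_s^2\Psi=4/\sigma_V+2d/\sigma_B-2d/\sigma_U.$$
The Gaussian integral contributes $2n\,(2\pi/(-n\,\partial_s^2\Psi))^{1/2}$. The limit is therefore
$$\left[\frac{\sigma_B}{\sigma_U}+\frac{d\sigma_V}{2\sigma_U}\Big(1-\frac{\sigma_B}{\sigma_U}\Big)\right]^{-1/2}=(1-K)^{-1/2}.\qquad∎$$

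## Completing the Proofs

**Proof of Theorem 1.** Suppose that $q\in(0,1]$ solves (2). Then $q<\frac12+k^{-2}$, since otherwise $q+\dots+q^{k-1}>1$. By (4), it follows that $\Pi\ge k^{-1+\varepsilon/2}$. Now (2) forces $q\le\frac12-\frac15k^{-1+\varepsilon/2}$, and so $dq^{k-2}<1$. But then $\Pi\ge1-dq^{k-1}>1-q$, contradicting (2).

For the limit law, let
$$Y_n=e^{-n\,\mathrm{Re}\,\Sigma}\sum_{j\in J}(-1)^jN_j.$$
Lemma 2 gives $(\mathbb EN_j^2)^{1/2}\le e^{n(\phi_0-14\tau)}$ for $j\notin J$. By Lemma 1 and (9), $Z_{(-1)}/|Z_{\rm SP}(q_*)|-Y_n\to0$ in $L^2$.

Let $X_{\ell r}$ count the cycles of type $(\ell,r)$. The number of possible such cycles is asymptotic to
$$\frac1{2\ell}\binom\ell r(2dn)^\ell(d-1)^{\ell-r}d^r\,(mk(k-1))^\ell,$$
and each is present with probability asymptotic to $M^{-2\ell}$.

A product of falling factorials $\prod(X_{\ell r})_{e_{\ell r}}$ counts tuples of distinct cycles. The number of such tuples that are not vertex-disjoint tends to zero in $L^2$, since the union of any two of them has more edges than vertices. Thus any finitely many $X_{\ell r}$ converge, with all moments, to independent Poisson variables $P_{\ell r}$ with means
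$$\mu_{\ell r}=\frac1{2\ell}\binom\ell r(k-1)^\ell(d-1)^{\ell-r}d^r.$$

Put $\delta_{\ell r}=b(\beta_*)^\ell a(\beta_*)^r$. The binomial theorem gives
$$\sum\mu_{\ell r}\delta_{\ell r}^2=-\tfrac12\ln(1-K(\beta_*,\beta_*)),\qquad\sum\mu_{\ell r}|\delta_{\ell r}|^2=-\tfrac12\ln(1-K(\beta_*,\overline{\beta_*})).$$
Consequently the martingale product
$$W_0=\prod_{\ell,r}(1+\delta_{\ell r})^{P_{\ell r}}e^{-\mu_{\ell r}\delta_{\ell r}}$$
converges in $L^2$, with
$$\mathbb EW_0^2=(1-K(\beta_*,\beta_*))^{-1/2},\qquad\mathbb E|W_0|^2=(1-K(\beta_*,\overline{\beta_*}))^{-1/2}.$$

Set $\kappa_0=2\gamma A_0(\beta_*)$ and $Y=\mathrm{Re}(\kappa_0\omega W_0)$. Apply Lemma 1 in each variable to the function in Lemma 4(ii). The product measures $\nu_n\otimes\nu_n$ converge weakly, and the errors are negligible because $\mathrm{Re}\,\Sigma\ge\phi_0-10\tau$. This gives
$$\mathbb EY_n^2\to\mathbb EY^2.$$
Next, apply Lemmas 1 and 4(i) to the vertex-disjoint tuples of cycles, and the Cauchy–Schwarz inequality to the others. This gives
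$$\mathbb E\Big[Y_n\prod(X_{\ell r})_{e_{\ell r}}\Big]\to\mathrm{Re}\Big(\kappa_0\omega\prod\big(\mu_{\ell r}(1+\delta_{\ell r})\big)^{e_{\ell r}}\Big)=\mathbb E\Big[Y\prod(P_{\ell r})_{e_{\ell r}}\Big].$$
Hence, for every real polynomial $f$ in finitely many cycle counts,
$$\mathbb E(Y_n-f(X))^2\to\mathbb E(Y-f(P))^2.$$
Polynomials are dense in $L^2$ of a product of Poisson laws, so the right side can be made arbitrarily small. Therefore $(Y_n,X_{1,0},X_{1,1})$ converges in distribution to $(Y,P_{1,0},P_{1,1})$.

No clause repeats a variable exactly when $X_{1,0}=X_{1,1}=0$. This event has positive limiting probability. Conditioning on it gives the stated limit, where $W$ is the part of the product $W_0$ with $\ell\ge2$ and $\kappa=\kappa_0e^{-\mu_{1,0}\delta_{1,0}-\mu_{1,1}\delta_{1,1}}$. The bound on $K$ gives $\mathbb E|W-1|^2\le e^{-ck}$.

It remains to show that the limit is nonzero. The series
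$$\ln W=\sum_{\ell\ge2,\,r}\big(P_{\ell r}\ln(1+\delta_{\ell r})-\mu_{\ell r}\delta_{\ell r}\big)$$
has independent terms with summable means and variances. It converges almost surely, so $W\ne0$.

Since $a(\beta_*)$ is non-real and $b(\beta_*)\ne0$, for each $\ell$ at least one of $\delta_{\ell,0},\delta_{\ell,1}$ is non-real. By independence, no atom of $\mathrm{Im}\ln W$ is larger than the largest atom of the corresponding Poisson variable. That bound tends to zero as $\ell\to\infty$, because $\mu_{\ell r}\to\infty$. So $\arg W$ has no atoms, and $\mathrm{Re}(\kappa\omega W)\ne0$ almost surely for every $\omega$. The last assertion of the theorem follows by compactness of the unit circle. ∎

We have also shown that events holding w.h.p. in the configuration model hold w.h.p. for random regular formulas. Moreover, (10) and the ordinary local limit theorem give $\mathbb EZ=e^{n(\phi(0)+o(1))}$ in the configuration model.

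**Proof of Theorem 2.** (a) By (8), $\phi_0\ge\phi(0)+c\ln k/k$. Since $\tau=O(1/k)$, the same bound holds for $\mathrm{Re}\,\Sigma$ with a smaller $c$. Now apply Theorem 1 to $Z_{(-1)}$ and Markov's inequality to $Z$. Finally, $Z_{(-1)}\ne0$ implies $Z>0$.

(b) Choose $\varepsilon$ in terms of $\beta_1$ so that (4) holds. Since $c/k\le\alpha p_0^k\le1$, we have $\beta_0\to\beta_1$. Hence $\mathrm{Re}\,\Sigma=h(\beta_1)+o_k(1)$, which gives the size of $Z_{(-1)}$.

Call a clause *critical* for an assignment if it has exactly one true literal. Compare with independent positions as in Lemma 2. A given assignment has at least $\eta n$ critical clauses with probability at most
$$\mathrm{poly}(n)\,(e\alpha k2^{-k}/\eta)^{\eta n}.$$
As $\alpha2^{-k}$ is exponentially small in $k$, this is at most $3^{-n}$ for $\eta=C/k$ and a suitable $C=C(\beta_1)$. So w.h.p. every solution has fewer than $\eta n$ critical clauses, and thus at least $(1-\eta)n$ neighboring solutions.

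A nonempty subgraph of the hypercube with minimum degree $\Delta$ has at least $2^\Delta$ vertices, as one sees by splitting along a nonconstant coordinate and using induction. There are therefore at most $2^{\eta n}$ clusters.

(c) Here every large $n$ is allowed. By Lemma 1, $\mathrm{Im}\,\Sigma=\pi\beta_0(1+o_k(1))\in(0,\pi/3)$. Hence $\mathrm{Re}(\kappa e^{in\,\mathrm{Im}\,\Sigma})$ is infinitely often at least $|\kappa|/2$, and infinitely often at most $-|\kappa|/2$. In each case, pass to a subsequence on which the phase converges. The limit in Theorem 1 has the corresponding sign whenever $|W-1|<1/2$, and Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 3.** Compare again with independent positions, and use $p^k\ge2^{-k}(1+k\beta)$. This gives
$$\mathbb E|Z_{(-1)}|\le\mathrm{poly}(n)\sum_j\binom nj2^{n-j}e^{-\alpha2^{-k}(n+kj)}\le\mathrm{poly}(n)\,e^{-n\alpha2^{-k}}(2+k^{-1-\varepsilon})^n.$$
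By (7), $\phi(0)=\ln2-\alpha2^{-k}+O(0.7^k)$. So $\mathbb E|Z_{(-1)}|\le\exp(\frac23n/k^{1+\varepsilon})\,\mathbb EZ$ for large $n$.

Coja-Oghlan and Wormald (2018, Theorem 1.1 and Proposition 2.1) proved that, for large $k$ and $\alpha\le2^k\ln2-\frac12k\ln2-4$, the ratio $Z/\mathbb EZ$ in the configuration model converges in distribution to an almost surely positive limit. Thus w.h.p. $Z\ge\mathbb EZ/n$, and Markov's inequality gives the claim. ∎
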